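# Subexponential Hardness of Off-Policy Evaluation for Exploring Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Does off-policy evaluation in a small POMDP stay exponentially hard when the target policy explores as well as the logger? It does not, but the saving is only a logarithm in the exponent. Suppose the numbers of latent states and logger memory labels are bounded, and every action has probability at least $1/C_A$ under the logger and at least $\alpha$ under the target. Then maximum likelihood evaluates the target from $\exp(O(H\log C_A\log(1/\alpha)/\log H))$ episodes. No belief coverage, revealing, or mixing is needed, and the target may have arbitrary memory. We prove a lower bound under constant belief coverage and constant behavior-marginal revealing. Its exponent matches up to any fixed iterated logarithm, and up to a constant once $C_A$ or $1/\alpha$ grows at least like an iterated logarithm. For constant $C_A$, the exponential hardness found by Jajoo (2026) therefore persists exactly when $\alpha$ is polynomially small in $H$. With unbounded memory, a logger can force $\exp(\Omega(H/\log H))$ episodes using six states and a uniformly random target.

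## 1 Introduction

In off-policy evaluation (OPE), episodes from a logging policy are used to estimate the return of a target policy. Jajoo (2026) and Luo et al. (2026) showed that this can require exponentially many episodes in a partially observable Markov decision process (POMDP). Their examples have a few latent states, a few logger memory labels, and bounded coverage constants in the sense of Zhang and Jiang (2025).

Both examples treat the two policies differently. Action coverage forces the logger to take a reset action that destroys the evidence, while the target never takes it. Yet many targets, such as softmax and randomized greedy policies, explore too. Such a target also resets, and it forgets the unknown parameter just as the logger does. We ask whether some other small POMDP is exponentially hard for an exploring target.

**Contributions.** For finite-memory loggers, we show that none is. We prove that two POMDPs that are $\exp(-CH/\log H)$-close under the logger are close under every target with a fixed exploration floor. This gives a subexponential guarantee for maximum likelihood. A nested version of the reset construction nearly matches it while satisfying all four coverage conditions. A second construction reaches the exponent $H/\log H$ through feedback cancellation.

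**Relation to prior work and scope.** The general guarantee for importance sampling (Precup et al., 2000) is exponential in $H$ even when both policies explore. Better guarantees use mixing (Hu and Wager, 2023), coverage and revealing (Zhang and Jiang, 2025), belief-space coverage and stability (Zhu and Lu, 2026), or history-conditioned value representations (Luo et al., 2026). Our upper bound uses none of these.

The closest phenomenon is in hypothesis testing with finite memory (Cover, 1969). In particular, Tay et al. (2008) proved that the error of a tandem of one-bit sensors decays subexponentially. Such results concern a statistic with finitely many values. Here the estimator sees the whole trajectory, beliefs take unboundedly many values, and two laws can be close because of cancellation. We handle this with Peetre's $K$-functional (see Bergh and Löfström, 1976).

Our lower bounds borrow three ideas. Amplification by alternating AND and OR gates appears in Valiant (1984) and, for small-width programs, in Brody and Verbin (2010). Evaluating formulas by linear register updates is in the spirit of Ben-Or and Cleve (1992). Zooming in and out comes from quantized control (Brockett and Liberzon, 2000).

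Throughout, transitions may depend on the stage, and the data are fixed in advance.

## 2 A nested-lane construction

We replace Jajoo's single hidden lane by a stack of hidden bits. A gate can overwrite only the top bit. Copying a bit before exposing it to gates lets the environment decide which patterns of resets erase it.

### 2.1 Two candidate environments

The eight actions are triples $(b,v,y)\in\{0,1\}^3$. We call $b$ the *hold flag*, $v$ the *written bit*, and $y$ the *answer*. Bits are added modulo two.

Stage 1 has one state. In model $M_\theta$, $\theta\in\{0,1\}$, the first transition creates the one-bit stack $\theta+v$. Each later transition is common to both models and applies one instruction to the top of the stack:

| Instruction | Effect |
|---|---|
| gate | $(\ldots,x)\mapsto(\ldots,bx+v)$ |
| push | $(\ldots,x)\mapsto(\ldots,x,x+v)$ |
| pop | $(\ldots,x',x)\mapsto(\ldots,x'+x)$ |
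| idle | $(\ldots,x)\mapsto(\ldots,x+v)$ |

A *program* is a single gate, a concatenation of programs, or a sequence $\neg f=(\text{push},f,\text{pop})$ for a program $f$. Stages $2,\ldots,H-2$ run one program, padded with idle steps. Stage $H-1$ is idle.

For $h<H$, the observation is a *question* $(i,s)$, drawn uniformly from $\{0,1\}\times\mathcal S_h$ independently of the state. Here $\mathcal S_h$ is the set of stacks of the current height. At stage $H$ the stack is a single bit, and the observation is $Y\sim\operatorname{Ber}(1/4+s_H/2)$. The return is $Y$.

### 2.2 A common logger and an exploring target

Past actions determine the state $s_h^i$ that model $M_i$ would occupy. The logger's memory label is the pair $(s_h^0,s_h^1)$.

Fix $C_A\ge32$ and $\alpha\le1/32$. On question $(i,s)$, the logger independently draws $b\sim\operatorname{Ber}(8/C_A)$, a fair bit $v$, and
$$y\sim\operatorname{Ber}\left(\tfrac14+\tfrac12\mathbf 1\{s_h^i=s\}\right).$$

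With probability $8\alpha$, the target takes a uniform action. Otherwise it takes $(1,0,0)$, except at stage $H-1$, where it takes $(1,s_{H-1}^0,0)$. Both policies are uniform at stage $H$.

**Why the target can afford to explore.** The written bit cancels from the difference $s_h^0+s_h^1$. A gate multiplies the top bit of this difference by $b$. By induction, every program multiplies that bit by a Boolean function of its hold flags and leaves the lower bits unchanged. We denote the function by $f$ as well. Concatenation computes AND, and $\neg f$ computes $1+f$, which is NOT. Therefore
$$s_H^0+s_H^1=f. \tag{2.1}$$
We will choose $f$ so that it usually equals one under the target and almost never under the logger.

## 3 Setup and coverage conditions

A horizon-$H$ POMDP has state sets $\mathcal S_h$ of size at most $S$, finite observation sets of any size, and at least two actions. At stage $h$, the state emits $o_h\sim O_h(\cdot\mid s_h)$, which determines a known reward in $[0,1]$. The policy then chooses $a_h$ from $o_h$ and the history $\tau_{h-1}=(o_1,a_1,\ldots,o_{h-1},a_{h-1})$. The next state is drawn from $T_h(\cdot\mid s_h,a_h)$. We write $P_M^\pi$ for the law of $\tau_H$ and $J_M(\pi)$ for the expected return.

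The learner knows the target $\pi_e$ and a finite class $\mathcal M$ of models on common spaces. It receives $n$ independent episodes from the logger $\pi_b$ in an unknown $M\in\mathcal M$. An estimator is *$(\epsilon,\delta)$-accurate* if, for every $M\in\mathcal M$, it is within $\epsilon$ of $J_M(\pi_e)$ with probability at least $1-\delta$. Our lower bounds also give the learner $\pi_b$.

**Definition 3.1 (Memory and exploration).** The logger has *$L$ labels* if it has the form $\pi_{b,h}(a\mid m_h,o_h)$, where $m_h$ takes at most $L$ values, $m_1$ is fixed, and $m_{h+1}=u_h(m_h,o_h,a_h)$. It has *action coverage $C_A$* if all its action probabilities are at least $1/C_A$. The target is *$\alpha$-exploring* if all its action probabilities, at all histories, are at least $\alpha$.

The remaining conditions are those of Zhang and Jiang (2025), as used by Jajoo (2026). They enter only our lower bound.

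**Definition 3.2 (Coverage and revealing constants).** Fix a candidate and run the logger. Let $p_h$ be the law of $s_h$, and let $\mathbf b_h$ be its conditional law given $\tau_{h-1}$. Let column $s$ of $U_h$ be the law of $(o_h,a_h,\ldots,a_{H-1},o_H)$ given $s_h=s$. Put
$$\Sigma_h=\mathbb E[\mathbf b_h\mathbf b_h^\top],\qquad G_h=U_h^\top\operatorname{diag}(U_h\mathbf 1)^{-1}U_h,$$
$$K_h=\operatorname{diag}(p_h)U_h^\top\operatorname{diag}(U_hp_h)^{-1}U_h,$$
omitting zero rows of $U_h$. The constants $C_H,C_F,\widetilde C_F$ are upper bounds on $1/\lambda_{\min}(\Sigma_h)$, $\|G_h^{-1}\|_1$, and $\|K_h^{-1}\|_1$, respectively, over all candidates and all $h<H$.

Matrix norms are induced norms. We write $\operatorname{kl}$ for binary relative entropy and $\log^{(k)}$ for the $k$-fold natural logarithm. Our bounds are expressed through
$$\Gamma=\frac{H\,\log C_A\,\log(1/\alpha)}{\log H}.$$

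## 4 Main result

**Theorem 4.1 (Subexponential evaluation).** Let the candidates have at most $S$ states per stage. Let the logger have $L$ labels and action coverage $C_A$, and let the target be $\alpha$-exploring. There are an absolute constant $H_0$ and a constant $C=L\,2^{O(S)}$ with the following property. For $H\ge H_0$ and $\epsilon\ge He^{-H^{1/4}}$, the target value of a maximum-likelihood candidate is $(\epsilon,\delta)$-accurate whenever
$$n\ge\epsilon^{-2}e^{C\Gamma}\log(|\mathcal M|/\delta).$$

**Theorem 4.2 (Hardness under all four conditions).** For every $k\ge1$ there are $c_k>0$ and $H_k$ such that the following holds. Let $H\ge H_k$, $C_A\ge32$, $1/H\le\alpha\le1/32$, and $S=2^{k+6}$. There are two candidates and common known policies such that:

1. Each stage has at most $S$ states, there are eight actions, and the return lies in $[0,1]$.
2. The logger has $S^2$ labels and action coverage $C_A$. The target is $\alpha$-exploring.
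3. Both candidates satisfy Definition 3.2 with $C_H=S$ and $C_F=\widetilde C_F=9S^3$.
4. Every $(1/8,\delta)$-accurate estimator, $0<\delta<1/2$, requires
$$n\ge e^{c_k\Gamma/\omega}\operatorname{kl}(1-\delta,\delta),\qquad
\omega=\begin{cases}1,&\max\{C_A,1/\alpha\}\ge\log^{(k)}H,\\ \log^{(k)}H,&\text{otherwise.}\end{cases}$$

**Corollary 4.3 (When exponential hardness persists).** Fix $k\ge1$, $S\ge2^{k+6}$, and $L\ge4^{k+6}$. Let $N$ be the worst-case sample size for $(1/8,1/4)$-accuracy over two-candidate problems with parameters $H,S,L,C_A,\alpha$. In the range of Theorem 4.2,
$$\Omega(\Gamma/\omega)\le\log N\le O(\Gamma).$$
For fixed $C_A\ge32$ and any sequence $\alpha=\alpha(H)>0$, we have $N=e^{\Omega(H)}$ if and only if $\alpha\le H^{-\Omega(1)}$.

*Proof.* The display combines the two theorems. For the last claim, Theorem 4.1 gives necessity. Theorem 4.2 with floor $\max\{\alpha,1/H\}$ gives sufficiency, because then $\omega=1$ for large $H$. ∎

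### 4.1 Proof outline

**Lower bound.** The written bits keep the stack uniform, which gives belief coverage. The answers give both revealing conditions. AND gates make $f=1$ rarer under the logger, and OR gates make $f=0$ rarer under the target. A bounded number of alternations produces a short program that the target fails with probability at most $1/(10H)$. Repeating it fills the horizon (Appendix A).

**Upper bound.** We split the difference between two candidates into scales, according to how well the logger's future detects it. One step of any policy moves this difference by at most one scale. An exploring target leaves an $\alpha$ fraction in place. Finite dimension concentrates the difference on boundedly many scales at each stage, which limits how quickly the part left behind can be recovered (Appendix B).

## 5 The estimator and a transfer inequality

The estimator selects the candidate under which the logged observations are most likely, given the logged actions. It returns that candidate's target value. It does not need to know the logger, $L$, or $C_A$. Its guarantee comes from the following comparison.

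**Theorem 5.1 (Transfer from logger to target).** Under the assumptions on states and policies in Theorem 4.1, put
$$\rho=\max\{C_A,6S\},\qquad q=L\,2^{8S+3},\qquad \Lambda=q\bigl(1+\log(1/\alpha)\bigr)+1.$$
For any two candidates $M,M'$ and every integer $T\ge2$, with $r=\lceil\log_2T\rceil$,
$$\operatorname{TV}(P_M^{\pi_e},P_{M'}^{\pi_e})\le\max\left\{2\rho^T\operatorname{TV}(P_M^{\pi_b},P_{M'}^{\pi_b}),\ \exp\left(-\frac{T\,e^{-\Lambda H/T}}{2r+2}\right)\right\}.$$

A direct change of measure pays a factor $C_A$ at each of the $H$ stages. Theorem 5.1 pays for only $T$ stages, and its second term is already negligible at $T=\lceil2\Lambda H/\log H\rceil$. The right side is the same for every $\alpha$-exploring target, so one fitted model evaluates all of them at once.

## 6 Why unbounded logger memory is different

In Section 2, the logger rarely reaches the histories on which the models disagree. With unbounded memory, it can also track their disagreement as a real number and steer that number toward zero.

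**Theorem 6.1 (Cancellation with six states).** There is $c>0$ such that, for all large $H$, there are two POMDPs with six states per stage, four actions, and blank nonterminal observations, and a common logger with $C_A=72$, having the following property. Every $(1/250,\delta)$-accurate estimator of the value of the uniformly random policy, $0<\delta<1/2$, requires
$$n\ge e^{cH/\log H}\operatorname{kl}(1-\delta,\delta).$$

The logger controls the direction of each correction and whether the corrections grow or shrink. It can therefore recover from its own exploration. One phase reduces the disagreement from $e^{-\ell}$ to $e^{-5\ell/4}$, and the horizon contains order $\log H$ phases (Appendix C). This construction loses no iterated logarithm. We do not claim Definition 3.2 for it.

## 7 Discussion

With boundedly many latent states and logger labels and constant action coverage, exponential hardness requires a target that gives some action polynomially small probability. A constant exploration floor lowers the exponent to order $H/\log H$. Belief coverage and behavior-marginal revealing, with sufficiently large constants, give almost no further improvement in the worst case.

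The results have three limits. The constant in Theorem 4.1 is exponential in $S$, so its advantage over importance sampling is asymptotic. When both action floors are constant, an iterated logarithm separates our exponents. Finally, we have no subexponential upper bound for loggers with unrestricted memory. Theorem 6.1 shows that such a bound could not have an exponent smaller than order $H/\log H$.

## Appendix A: Complete proof of the lower bound

### A.1 Belief coverage and outcome revealing

**Lemma A.1.** If the construction of Section 2 uses at most $S$ states per stage, both candidates satisfy Definition 3.2 with $C_H=S$ and $C_F=\widetilde C_F=9S^3$.

*Proof.* Fix $M_\theta$ and $h<H$, and let $d=|\mathcal S_h|$. The logger's written bit is fair and independent of the past and of the hold flag. Thus $s_2$ is uniform, and each of the four instructions sends a uniform stack to a uniform stack. The history determines the state, so $\Sigma_h=I/d$. Since $p_h$ is uniform, $K_h=G_h$.

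Take $z\in\mathbb R^d$ and write $\bar z=\sum_sz_s$. Sum the entries of $U_hz$ over the futures that begin with question $(\theta,s)$ and answer one, and then over those with the same question and answer zero. The two sums are
$$\frac{\bar z/4+z_s/2}{2d}\qquad\text{and}\qquad\frac{3\bar z/4-z_s/2}{2d}.$$
Three times the first minus the second equals $z_s/d$. Their absolute values therefore add to at least $|z_s|/(3d)$. These events are disjoint, so $\|U_hz\|_1\ge\|z\|_1/(3d)$.

The entries of $U_h\mathbf 1$ sum to $d$. Cauchy–Schwarz gives
$$\frac{\|z\|_1^2}{9d^2}\le\|U_hz\|_1^2\le d\,z^\top G_hz\le d\,\|z\|_1\|G_hz\|_1.$$
Hence $G_h$ is invertible and $\|G_h^{-1}\|_1\le9d^3$. ∎

### A.2 A program that separates the policies

The *height* of a program is its largest stack size when it starts from one bit.

**Lemma A.2.** In the parameter range of Theorem 4.2, some program $f$ of length at most $H-3$ and height at most $k+6$ satisfies
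$$\mathbb P^{\pi_e}(f=0)\le\tfrac1{10},\qquad \mathbb P^{\pi_b}(f=1)\le e^{-c_k\Gamma/\omega}.$$

*Proof.* Say that $f$ has *rating* $(A,B)$ if $\mathbb P^{\pi_b}(f=1)\le e^{-A}$ and $\mathbb P^{\pi_e}(f=0)\le e^{-B}$. The *efficiency* of a rated program is $AB$ divided by its length. Under either policy the hold flags are independent and identically distributed. A gate has rating
$$A_0=\log(C_A/8)\ge\tfrac25\log C_A,\qquad B_0=\log\tfrac1{4\alpha}\ge\tfrac35\log\tfrac1\alpha,$$
and both numbers exceed one.

Let $\mathrm{AND}_r(f)$ be $r$ consecutive copies of $f$, and let $\mathrm{OR}_r(f)=\neg\mathrm{AND}_r(\neg f)$. Independence and the union bound give the following rules.

| Operation | Rating | Length multiplier | Added height |
|---|---|---|---|
| $\mathrm{AND}_r$ | $(rA,\ B-\log r)$ | $r$ | $0$ |
| $\mathrm{OR}_r$ | $(A-\log r,\ rB)$ | at most $5r$ | $2$ |

Put $t_0=\log(10H)$ and $t_{i+1}=2\log(2t_i)$. For large $H$, we have $t_0\ge\cdots\ge t_{k+2}\ge2$ and $t_{k+1}=O(\log^{(k+2)}H)$. Call a rated program *ready at level $i$* if $A,B\ge1$ and, in addition, $A\ge t_i$ when $i$ is odd or $B\ge t_i$ when $i$ is even.

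*Descending one level.* Suppose a program is ready at level $i+1$. If $i$ is odd, apply $\mathrm{AND}_r$ with $r=\lceil t_i/A\rceil\le2t_i$. Since $\log r\le t_{i+1}/2\le B/2$, the result has rating $(rA,B/2)$. If $i$ is even, apply $\mathrm{OR}_r$ with $r=\lceil t_i/B\rceil$. The same argument gives the rating $(A/2,rB)$.

In both cases the result is ready at level $i$. The step divides the efficiency by at most $10$, multiplies the length by at most $10t_0$, and increases $B$ by at most $t_0$.

*Starting.* Let $t=t_{k+1}$. If $\max\{A_0,B_0\}\ge t$, a single gate is ready at level $k+1$ or $k+2$, with efficiency $A_0B_0$. For large $H$, this case always applies when $\omega=1$, because then $\max\{A_0,B_0\}\ge\frac25\log^{(k+1)}H$.

Otherwise, let $w=\lceil2t\rceil$ and start from $\mathrm{OR}_{2^w}(\mathrm{AND}_w(\text{gate}))$. Under the logger it equals one with probability at most $2^w4^{-w}\le e^{-t}$. Under the target it equals zero with probability at most $(1-2^{-w})^{2^w}\le e^{-1}$. It thus has rating $(t,1)$ and is ready at the odd level among $k+1,k+2$. Its length is $e^{O(t)}=(\log^{(k+1)}H)^{O(1)}$. Since $A_0B_0<t^2$, its efficiency is at least $A_0B_0/\log^{(k)}H$ for large $H$.

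In either case the starting program has efficiency at least $A_0B_0/\omega$, length at most $\log H$, height at most three, and $B\le t_0$.

*Filling the horizon.* Descend to level zero. This uses at most $(k+3)/2$ OR operations, so the height is at most $k+6$. For large $H$, the resulting length $\ell$ and rating satisfy
$$\ell\le(10t_0)^{k+2}\log H\le\frac H4,\qquad t_0\le B\le(k+3)t_0,\qquad \frac{AB}{\ell}\ge\frac{A_0B_0}{10^{k+2}\omega}.$$
Let $f$ consist of $\lfloor(H-3)/\ell\rfloor\ge H/(2\ell)$ consecutive copies. The target fails it with probability at most $He^{-t_0}=1/10$. Under the logger,
$$-\log\mathbb P^{\pi_b}(f=1)\ge\frac{HA}{2\ell}\ge\frac{HA_0B_0}{2\cdot10^{k+2}(k+3)\,t_0\,\omega}\ge\frac{c_k\Gamma}{\omega}.\qquad∎$$

### A.3 Information in a logged trajectory

*Proof of Theorem 4.2.* Run the program of Lemma A.2. Claims 1 and 2 follow from the construction, since the smallest logging probability is $(8/C_A)\cdot\frac12\cdot\frac14=1/C_A$. Lemma A.1 gives claim 3.

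Under the target, $s_H^0\sim\operatorname{Ber}(4\alpha)$ independently of $f$. By (2.1),
$$J_{M_1}(\pi_e)-J_{M_0}(\pi_e)=\tfrac12(1-8\alpha)\,\mathbb P^{\pi_e}(f=1)\ge\tfrac{27}{80}>\tfrac14.$$

Under the logger, the questions and actions have the same law in both models. Given them, $Y$ has the same law in both models when $f=0$. When $f=1$, its two laws are $\operatorname{Ber}(1/4)$ and $\operatorname{Ber}(3/4)$ in some order. Thus
$$D_{\mathrm{KL}}(P_{M_0}^{\pi_b}\Vert P_{M_1}^{\pi_b})=\tfrac{\log3}{2}\,\mathbb P^{\pi_b}(f=1)\le e^{-c_k\Gamma/\omega}.$$

Comparing a $(1/8,\delta)$-accurate estimate with the midpoint of the two values gives a test with both errors at most $\delta$. Data processing then gives $nD_{\mathrm{KL}}\ge\operatorname{kl}(1-\delta,\delta)$, which proves claim 4. ∎

## Appendix B: Proofs for the estimator

Fix $M,M'$. Write $\operatorname{TV}_b$ and $\operatorname{TV}_e$ for the total variation distances between their trajectory laws under the logger and the target.

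### B.1 Splitting the difference into scales

Add a single dummy state at stage $H+1$. For each model, form the matrix with $(s',s)$ entry $T_h(s'\mid s,a)O_h(o\mid s)$. Let $A_h(o,a)$ be the block-diagonal matrix with these two blocks. Every action rule $\nu(a\mid o)$ and every signed vector $z$ satisfy
$$\sum_{o,a}\nu(a\mid o)\|A_h(o,a)z\|_1\le\|z\|_1. \tag{B.1}$$

Let $z(\varnothing)$ be the two initial distributions, stacked and divided by two. Set $z(\tau,o,a)=A_h(o,a)z(\tau)$. Write $\pi(\tau)$ for the product of the action probabilities of $\pi$ along $\tau$.

Define seminorms backward in time by $N_{H+1,m}(z)=|z_1-z_2|$ and
$$N_{h,m}(z)=\sum_{o,a}\pi_{b,h}(a\mid m,o)\,N_{h+1,u_h(m,o,a)}\bigl(A_h(o,a)z\bigr).$$
Then $N_{1,m_1}(z(\varnothing))=\operatorname{TV}_b$. The associated $K$-functional is
$$\Phi_{h,m}(\lambda,z)=\min_x\bigl\{\|z-x\|_1+\lambda N_{h,m}(x)\bigr\}.$$
Let $m(\tau)$ be the label that the logger would hold after $\tau$. For integers $j\ge0$, put
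$$F_h(j)=\sum_{\tau_{h-1}}\pi_e(\tau_{h-1})\,\Phi_{h,m(\tau_{h-1})}\bigl(\rho^j,z(\tau_{h-1})\bigr),\qquad \Delta_h(j)=F_h(j+1)-F_h(j).$$

**Lemma B.1 (One step moves at most one scale).** Each $F_h$ is nondecreasing and takes values in $[0,1]$. Moreover, $F_1(j)\le\rho^j\operatorname{TV}_b$, $F_{H+1}(0)=\operatorname{TV}_e$, and
$$F_{h+1}(j)\le F_h(j)+(1-\alpha)\Delta_h(j). \tag{B.2}$$

*Proof.* Monotonicity is immediate. Taking $x=0$ and iterating (B.1) gives $F_h\le1$. Taking $x=z$ gives the bound on $F_1$. Since $N_{H+1,m}\le\|\cdot\|_1$, the triangle inequality gives $\Phi_{H+1,m}(1,z)=|z_1-z_2|$. This identifies $F_{H+1}(0)$.

Now fix a history with label $m$ and vector $z$. Suppose a rule $\nu$ satisfies $\nu\le\kappa\pi_b$ at this history. Let $x$ attain $\Phi_{h,m}(\kappa\lambda,z)$, and use $A_h(o,a)x$ in the minimum at the next stage. By (B.1) and the definition of $N_{h,m}$,
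$$\sum_{o,a}\nu(a\mid o)\,\Phi_{h+1,u_h(m,o,a)}\bigl(\lambda,A_h(o,a)z\bigr)\le\Phi_{h,m}(\kappa\lambda,z).$$

Because $\pi_e\ge\alpha\ge\alpha\pi_b$, we can write $\pi_e=\alpha\pi_b+(1-\alpha)\nu$ for an action rule $\nu$. This rule satisfies $\nu\le1\le\rho\pi_b$. Apply the last display with $\lambda=\rho^j$, taking $\kappa=1$ for $\pi_b$ and $\kappa=\rho$ for $\nu$. Summing over histories gives $F_{h+1}(j)\le\alpha F_h(j)+(1-\alpha)F_h(j+1)$, which is (B.2). ∎

### B.2 Only boundedly many scales are exceptional

**Lemma B.2 (Increments double).** For each $h$, there is a set $X_h$ of at most $q=L\,2^{8S+3}$ integers such that
$$\Delta_h(j+1)\ge2\Delta_h(j)\qquad\text{for all }j\ge0,\ j\notin X_h.$$

*Proof.* Fix $h,m$ and drop these subscripts. The seminorm $N$ acts on $\mathbb R^d$ with $d\le2S$. Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applied to $\mathbb R^d/\ker N$, it gives vectors $g_1,\ldots,g_p$, with $p\le d$, such that
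$$N(x)\le N'(x):=\sum_i|\langle g_i,x\rangle|\le d\,N(x).$$
If $p=0$, then $\Phi=0$ and this label contributes nothing. Otherwise define $\Phi'$ using $N'$ in place of $N$. Then
$$\Phi'(\lambda/d,z)\le\Phi(\lambda,z)\le\Phi'(\lambda,z). \tag{B.3}$$

By linear programming duality,
$$\Phi'(\lambda,z)=\max\Bigl\{\sum_iw_i\langle g_i,z\rangle:\ \|w\|_\infty\le\lambda,\ \Bigl\|\sum_iw_ig_i\Bigr\|_\infty\le1\Bigr\}.$$
The feasible set is a nonempty polytope that does not depend on $z$. It is defined by at most $4d$ inequalities.

Making $p$ linearly independent inequalities tight determines a point that is affine in $\lambda$. That point is feasible on an interval of values of $\lambda$, possibly empty. There are at most $2^{4d}$ such choices, and hence at most $2^{4d+1}$ interval endpoints.

On an interval containing none of these endpoints, $\Phi'(\cdot,z)$ is the maximum of a fixed family of affine functions, so it is convex. Its definition as a minimum shows that it is also concave. It is therefore affine there, for every $z$.

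Call $j$ exceptional if $[\rho^{j-1},\rho^{j+2}]$ contains an endpoint. There are at most $2^{4d+3}$ such integers. For any other $j$, let $\sigma\ge0$ be the slope of $\Phi'(\cdot,z)$ on this interval. By (B.3) and $\rho\ge3d$,
$$\Phi(\rho^{j+1},z)-\Phi(\rho^j,z)\le\Phi'(\rho^{j+1},z)-\Phi'(\rho^j/d,z)\le\sigma\rho^{j+1},$$
$$\Phi(\rho^{j+2},z)-\Phi(\rho^{j+1},z)\ge\Phi'(\rho^{j+2}/d,z)-\Phi'(\rho^{j+1},z)\ge2\sigma\rho^{j+1}.$$
Let $X_h$ be the union of the exceptional sets over the $L$ labels. These sets do not depend on $z$, so the doubling inequality can be summed over histories. ∎

### B.3 The transfer inequality

*Proof of Theorem 5.1.* Let $\gamma=\operatorname{TV}_e$. We may assume $\gamma>2\rho^T\operatorname{TV}_b$, so that $F_1(j)<\gamma/2$ for all $j\le T$. Define
$$E(j)=\max_{1\le h\le H+1}F_h(j).$$
This function is nondecreasing, and $\gamma\le E(j)\le1$.

Fix $0\le j<T$ and consider the nonnegative deficit
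$$D_h=E(j+r+1)-F_h(j).$$
By (B.2), $D_{h+1}\ge D_h-(1-\alpha)\Delta_h(j)$.

Let $t=t_h(j)$ be the largest integer in $\{0,\ldots,r\}$ such that none of $j,\ldots,j+t-1$ belongs to $X_h$. Lemma B.2 gives
$$D_h\ge\sum_{i=0}^t\Delta_h(j+i)\ge(2^{t+1}-1)\Delta_h(j).$$
If $t=0$, it follows that $D_{h+1}\ge\alpha D_h$. If $t\ge1$, it follows that
$$D_{h+1}\ge\frac{D_h}{1+1/(2^{t+1}-2)}\ge e^{-2^{-t}}D_h.$$
In both cases $D_{h+1}\ge e^{-c_h(j)}D_h$, where $c_h(j)=\log(1/\alpha)$ for $t=0$ and $c_h(j)=2^{-t}$ otherwise.

We next bound the total of these costs at one stage. If $t_h(j)=t<r$, then $j+t\in X_h$. Each value $t<r$ is therefore taken by at most $q$ indices $j$. Consequently,
$$\sum_{j=0}^{T-1}c_h(j)\le q\log(1/\alpha)+q+T2^{-r}\le\Lambda.$$
Put $c(j)=\sum_{h=1}^Hc_h(j)$, so that $\sum_{j<T}c(j)\le\Lambda H$.

Evaluate the deficit at a stage attaining $E(j)$. Since $F_1(j)<\gamma/2\le E(j+r+1)/2$,
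$$E(j+r+1)-E(j)\ge e^{-c(j)}D_1\ge\tfrac12e^{-c(j)}E(j+r+1).$$
Hence $\log\bigl(E(j+r+1)/E(j)\bigr)\ge\frac12e^{-c(j)}$.

Sum over $j<T$. The left side telescopes within each residue class modulo $r+1$, and each class contributes at most $\log(1/\gamma)$. Jensen's inequality on the right side gives
$$(r+1)\log(1/\gamma)\ge\tfrac T2\,e^{-\Lambda H/T}.$$
This is the second bound in the theorem. ∎

*Proof of Theorem 4.1.* Take $T=\lceil2\Lambda H/\log H\rceil$. Then $e^{-\Lambda H/T}\ge H^{-1/2}$ and $T\ge H/\log H$. Beyond an absolute $H_0$, the second term in Theorem 5.1 is at most $e^{-H^{1/4}}\le\epsilon/H$.

Put $\eta=\epsilon/(2H\rho^T)$. Returns lie in $[0,H]$, so any two candidates with $\operatorname{TV}_b\le\eta$ have target values within $\epsilon$.

Let $P$ be the true logged law. Let $P'$ be a candidate's logged law with $\operatorname{TV}(P,P')>\eta$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $P'$ has at least the likelihood of $P$ is at most
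$$\Bigl(\sum_\tau\sqrt{P(\tau)P'(\tau)}\Bigr)^n\le(1-\eta^2)^{n/2}\le e^{-n\eta^2/2}.$$
By a union bound, it suffices that
$$n\ge8H^2\rho^{2T}\epsilon^{-2}\log(|\mathcal M|/\delta).$$

There are at least two actions, so $C_A\ge2$ and $\alpha\le1/2$. Thus $\log\rho\le\log_2(6S)\log C_A$ and $\Lambda\le4q\log(1/\alpha)$. It follows that $8H^2\rho^{2T}\le e^{C\Gamma}$ with $C=L\,2^{O(S)}$. ∎

## Appendix C: Logger memory and feedback cancellation

### C.1 The six-state environments

A state consists of a sign and one of three lanes, called *store*, *tool*, and *main*. In $M_\theta$, $\theta\in\{-1,1\}$, the initial sign is $\theta$. The initial lane is main with probability $e^{-4}$ and store otherwise.

Observations are blank until stage $H$, where the learner sees the return $Y\in\{0,1\}$. Its mean is $1/2+\text{sign}/4$ in the main lane and $1/2$ elsewhere. An action is a pair consisting of $\sigma\in\{-1,1\}$ and a choice of *in* or *out*.

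Let $w=\lfloor H/(6\log H)\rfloor$ and $\ell_i=4(5/4)^i$. Let $I$ be the first index with $\ell_I>w/2$. Phase $i\in\{0,\ldots,I-1\}$ has one loading step followed by control steps $t=0,\ldots,w-1$. For large $H$, we have $I\le5\log H$, so the phases fit within $H-1$ transitions. Any remaining transitions leave the state unchanged.

Within phase $i$, write
$$\ell=\ell_i,\qquad\beta=\frac{\ell}{2w}\le\frac14,\qquad p_t=2\beta e^{-\ell+\beta t}.$$
The lane evolves independently of the sign and the actions. At the loading step it moves from store to tool with unconditional probability $\sum_tp_t\le2e^{-\ell/2}$. At control step $t$ it moves from tool to main with unconditional probability $p_t$. No other lane changes occur.

The tool lane is thus empty at the end of each phase. The store has enough mass because $\ell_i\ge4+i$ and
$$e^{-4}+\sum_{i\ge0}2e^{-2-i/2}<1.$$
Dividing each prescribed flow by the mass of its source lane therefore defines valid transition probabilities.

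Signs change only at control steps. A state entering the main lane has its sign multiplied by $\sigma$. If a state remains in the tool lane and the action is *in*, its sign is replaced by a fair sign with probability $1-e^{-2\beta}$.

Given the actions so far, define $x$ by
$$\mathbb E\bigl[\text{sign}\cdot\mathbf 1\{\text{main lane}\}\mid\text{actions}\bigr]=\theta x.$$
The number $x$ is the same in both models and starts at $e^{-4}$. Let $u=e^{-\ell+\beta t-2\beta k_t}$, where $k_t$ counts the *in* actions at earlier control steps of the current phase. Then $u=e^{-\ell}$ at the start of the phase, and each control step gives
$$x'=x+2\beta\sigma u,\qquad u'=\begin{cases}e^{-\beta}u,&\text{in},\\ e^{\beta}u,&\text{out}.\end{cases}$$

### C.2 The logger

The *recommended* action takes $\sigma$ opposite to the sign of $x$, with $\sigma=1$ if $x=0$. It chooses *in* exactly when $|x|\le2u$. At a control step, the logger gives probability $1/72$ to each of the other three actions. Elsewhere it is uniform.

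**Lemma C.1.** Let $\Psi=\max\{u,x^2/u\}$, so that $|x|\le\Psi$. The recommended action gives $\Psi'\le e^{-\beta}\Psi$. Every action gives $\Psi'\le e^{5\beta}\Psi$.

*Proof.* For the recommended action there are three cases.

- If $|x|\le u$, then $|x'|\le(1-2\beta)u\le u'$. Hence $\Psi'=u'=e^{-\beta}\Psi$.
- If $u<|x|\le2u$, then $|x'|\le(1-\beta)|x|\le e^{-\beta}|x|$ and $u'=e^{-\beta}u$. Both terms in $\Psi$ are multiplied by at most $e^{-\beta}$.
- If $|x|>2u$, then $|x'|\le|x|$ and $u'=e^\beta u$. Hence $x'^2/u'\le e^{-\beta}\Psi$ and $u'\le e^\beta\Psi/4\le e^{-\beta}\Psi$.

For an arbitrary action, write $\Psi=\max\{|x|,u\}^2/u$. The maximum grows by a factor of at most $e^{2\beta}$, and $u'\ge e^{-\beta}u$. ∎

*Proof of Theorem 6.1.* At each control step the logger departs from the recommendation independently with probability $1/24$. By Hoeffding's inequality, a given phase has more than $w/12$ departures with probability at most $e^{-w/288}$.

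Suppose a phase starts with $|x|\le e^{-\ell}$ and has at most $w/12$ departures. It starts with $\Psi=e^{-\ell}$, so by Lemma C.1 it ends with
$$|x|\le e^{-\ell}e^{-\beta w/2}=e^{-5\ell/4}.$$
By induction over phases, the final value satisfies $|x|\le e^{-w/2}$ except with probability $Ie^{-w/288}$.

The action sequence has the same law in both models. Given that sequence, $Y\sim\operatorname{Ber}(1/2+\theta x/4)$ with $|x|\le1$. The inequality $\operatorname{kl}(a,b)\le(a-b)^2/(b(1-b))$ now gives
$$D_{\mathrm{KL}}(P_{M_1}^{\pi_b}\Vert P_{M_{-1}}^{\pi_b})\le\tfrac43\,\mathbb E^{\pi_b}[x^2]\le\tfrac43\bigl(e^{-w}+Ie^{-w/288}\bigr)\le e^{-cH/\log H}$$
for some $c>0$ and all large $H$.

Under the uniform target, each $\sigma$ is fair and independent of the past. The final $x$ therefore has mean $e^{-4}$, and the two target values differ by $e^{-4}/2>2/250$. The testing argument of Appendix A.3 completes the proof. ∎
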